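\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title{Counter-propagating photons can excite a two-level atom with superpolynomially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the least failure probability $\cE(n,m)$ with which $n$ right-moving and $m$ left-moving photons, in an arbitrary and possibly entangled joint state, can excite a two-level atom at a prescribed time. The atom is coupled to both directions of a lossless Markovian waveguide, and no feedback is used. With light from one side, or coherent light from both sides, the failure probability cannot decay faster than the inverse photon number. We prove that counter-propagating photons obey no such power law: $\cE(n,n)=O(n^{-r})$ for every $r$. A single photon in the second direction already gives $\cE(n,1)=O(n^{-2})$. We also show that $\cE(n,m)$ is never zero, and that $\cE(1,1)$ equals the smaller branching ratio.
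\end{abstract}

\section{Introduction}\label{intro}

The excitation of an atom by travelling light is a basic step in quantum networks. One photon can do it perfectly, provided that it is the time reverse of a spontaneously emitted photon \cite{SAL09,WMSS11}. In a bidirectional waveguide, this photon is a superposition of the two directions \cite{WMS12}, and its relative phase has to match the position of the atom to within a fraction of a wavelength.

Inputs with a definite photon number in each direction carry no such phase. Dong, Zhang and Amini derived quantum filters \cite{DZA19} and output states \cite{DZA18} for one photon in each direction. In \cite{DZA19} they optimized the excitation probability numerically over two families of pulses and called for a rigorous analysis. For identical photons and equal couplings, the bound $1/2$ had been observed in \cite{WMS12}.

Larger photon numbers were studied numerically in \cite{BCBC12}. Rag and Gea-Banacloche \cite{RG17} found errors of order $1/n$ for coherent and Fock pulses with $n$ photons, with emission into the unused channel contributing equally in both cases. The same order appears in estimates of the energy needed for quantum logic \cite{GB02}. Squeezed pulses \cite{SLO09} and optimized states of a single mode \cite{GSH23} have also been considered. To our knowledge, no input with definite photon numbers in the two directions was known to beat the order $1/n$ when the atom decays into both.

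In this paper we allow all joint states of $n$ photons in the first channel and $m$ photons in the second. The atom decays only into these channels, at rates $\kappa_1,\kappa_2>0$ with $\kappa_1+\kappa_2=1$. Let $\cE(n,m)$ be the infimum of the probability that it is not excited at a prescribed time. We obtain the following results.
\begin{itemize}
\item For every $r$, $\cE(n,m)\le C_r\min(n,m)^{-r}$ (Theorem \ref{thm:main}). This is the main result. In contrast, $\cE(n,0)\ge C^{-1}/(n+1)$, and coherent light obeys the same law even if its phase is optimal (Theorem \ref{thm:coh}).
\item One counter-propagating photon suffices to change the exponent: $\cE(n,1)\le Cn^{-2}$ (Theorem \ref{thm:one}).
\item The two-photon problem of \cite{DZA19} has the exact solution $\cE(1,1)=\min(\kappa_1,\kappa_2)$ (Theorem \ref{thm:two}).
\item For $N=n+m\ge1$, $\cE(n,m)\ge\exp(-CN^2\log(N+1))$ (Theorem \ref{thm:pos}).
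\end{itemize}

The inputs are built with an auxiliary system, in the spirit of signal generators \cite{GJNC12}, continuous matrix product states \cite{VC10} and coherent absorbers \cite{SRZ12}. Our auxiliary system is not physical, and the main task is to eliminate it. For this we use truncated noncommutative exponentials, as in \cite{Chen57}, and a combinatorial lemma whose proof adapts ideas from \cite{Wh32,VG87,SV91}.

Section \ref{prelim} fixes the model. Section \ref{main} constructs the inputs, and section \ref{limits} proves the lower bounds. Section \ref{conclusion} concludes, and Appendix A proves the combinatorial lemma.

\emph{Notation.} The atomic states are $|g\rangle$ and $|e\rangle$, and $\sigma_-=|g\rangle\langle e|=\sigma_+^\ast$. The two-channel Fock space over a time interval $I$ is $\cF_I$, with vacuum $|0\rangle$. The vector $|\xi,a\rangle$ is one photon of shape $\xi$ in channel $a$. Repeated channel indices are summed. The variable $z$ lies on the unit circle, and all estimates are uniform in $z$. Constants $C$ may change from line to line. They depend only on $\kappa_1$ and on parameters that have been fixed.

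\section{Preliminary}\label{prelim}

\subsection{The two-level atom in the $(S,L,H)$ formalism}

Put
\[
p_1=q_1=\sqrt{\kappa_1},\qquad p_2(z)=\sqrt{\kappa_2}\,z^{-1},\qquad q_2(z)=\sqrt{\kappa_2}\,z,
\]
and $c(z,w)=q_a(z)p_a(w)=\kappa_1+\kappa_2z/w$. Note that $c(z,z)=1$. The atom has $S=I$, $L_a=p_a(z)\sigma_-$ and $H=0$. Its evolution solves the quantum stochastic differential equation \cite{HP84}
\begin{equation}\label{qsde}
dU_z=\Big\{p_a(z)\sigma_-dB_a^\ast-q_a(z)\sigma_+dB_a-\tfrac12\sigma_+\sigma_-dt\Big\}U_z,
\end{equation}
where $dB_a=b_a(t)dt$ and $dB_adB_{a'}^\ast=\delta_{aa'}dt$. The model of \cite{DZA19} is $z=1$. Other values of $z$ describe a displaced atom. We write $U^{gg},U^{ge},U^{eg},U^{ee}$ for the atomic matrix elements, for example $U^{ge}=\langle g|U|e\rangle$. They are contractions on the field.

The evolution conserves the number of excitations. Let $I=[s,t]$ have length $\tau$, and let $N_I$ count the photons in $I$. Integration of (\ref{qsde}) and the Cauchy--Schwarz inequality give
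\begin{equation}\label{speed}
|\langle\phi,(U_z(t,s)-1)\psi\rangle|\le\sqrt\tau\big(\|N_I^{1/2}\phi\|\|\psi\|+\|\phi\|\|N_I^{1/2}\psi\|\big)+\tfrac\tau2\|\phi\|\|\psi\|.
\end{equation}

\subsection{Counter-propagating photon-number states}

The atom starts in $|g\rangle$ at time $0$. Define
\[
\cE(n,m)=\inf_{T>0}\ \inf_\psi\ \|U_1^{gg}(T)\psi\|^2,
\]
where $\psi\in\cF_{[0,\infty)}$ is a unit vector with exactly $n$ photons in channel 1 and $m$ in channel 2. Photons may arrive after $T$, so $\cE$ is nonincreasing in both arguments.

If $N_2$ counts the photons in channel 2, then $U_z=z^{-N_2}U_1z^{N_2}$. Hence the failure probability of such an input does not depend on $z$. The following converse lets us work with indefinite photon numbers.

\begin{lemma}\label{lem:avg}
Let $\psi$ be a unit vector with mean photon number at most $\nu$, and let $\|U_z^{gg}(T)\psi\|^2\le\rho$ for all $z$. Then $\cE(n,n)\le2\rho$ for $n\ge2\nu$. If $N_2\psi=m\psi$, then $\cE(n,m)\le2\rho$ for $n\ge2\nu$.
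\end{lemma}

\begin{proof}
Let $\psi_{k,l}$ be the component with photon numbers $(k,l)$. Since $U^{gg}$ conserves $k+l$, averaging over $z$ gives $\sum_{k,l}\|U_1^{gg}\psi_{k,l}\|^2\le\rho$. The components with $k+l\le2\nu$ have total weight at least $1/2$. One of them therefore fails with probability at most $2\rho$. \qed
\end{proof}

\section{Atomic Excitation with Entangled Photons}\label{main}

Our input is a short $\pi$ pulse preceded by a \emph{precursor} with which it is entangled. The pulse has a small failure amplitude. The precursor gives the atom a small excited amplitude, which the pulse turns into a cancelling ground amplitude. By Lemma \ref{lem:avg}, it suffices to achieve this for all $z$ at once. The difficulty is that the failure operators for different $z$ do not commute.

Sections \ref{sec:anc} and \ref{sec:pulse} solve the problem to any order with a fictitious ancilla in place of the precursor. Section \ref{sec:transport} shows how to move the ancilla to earlier times through a real field. Section \ref{sec:one} gives an explicit precursor for the first order. Section \ref{sec:many} removes the ancilla at every order.

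\subsection{System augmentation}\label{sec:anc}

An ancilla vector of \emph{level} $j$ is a Laurent polynomial $f(w_1,\dots,w_j)$. Level zero is spanned by a vector $\mathbf 1$. For a Laurent polynomial $h$ in one variable, define
\begin{align*}
Y_zf&=f(z,w_1,\dots,w_{j-1}),\\
A[h]f&=\sum_{k=1}^{j+1}h(w_k)f(w_1,\dots,\widehat{w_k},\dots,w_{j+1}),\\
R[h]f&=\sum_{k=1}^{j-1}h(w_k)f(w_1,\dots,w_k,w_k,\dots,w_{j-1}),\\
Z[h]f&=\sum_{k=1}^jh(w_k)f(w_1,\dots,w_j),\\
Df&=\sum_{k<l}c(w_k,w_l)f(w_1,\dots,\widehat{w_k},\dots,w_l,w_l,\dots,w_j).
\end{align*}
Here $\widehat{w_k}$ is omitted, and $Y_z\mathbf 1=0$. Put $A_a=A[q_a]$, $R_a=R[p_a]$ and $Q=D+\frac12Z[1]$. Separating the terms with $k=1$ gives
\begin{equation}\label{comm}
[Y_z,A_a]=q_a(z),\quad[Y_z,R_a]=p_a(z)Y_z^2,\quad[Y_z,Q]=\tfrac12Y_z+q_a(z)R_a.
\end{equation}
Also $[R[h],A[h']]=2Z[hh']$, because $A[h']$ can omit either copy of the doubled variable.

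We work in a subspace. Let $\Gamma$ be a directed graph on $\{1,\dots,j\}$ without loops or repeated edges. For a permutation $\pi$, let $1_\Gamma(\pi)=1$ if $\pi(i)<\pi(l)$ for every edge $(i,l)$, and $1_\Gamma(\pi)=0$ otherwise. Put
\[
c^\Gamma=\prod_{(i,l)\in\Gamma}c(z_i,z_l),\qquad
\Sym(u1_\Gamma)=\sum_\pi1_\Gamma(\pi)\,u(w_{\pi(1)},\dots,w_{\pi(j)}).
\]
The \emph{degree} of a monomial $z_1^{k_1}\cdots z_j^{k_j}$ is $\sum_i\operatorname{dist}(k_i,\{0,1\})$. Let $\cP_j^d$ be the span of all $\Sym(u1_\Gamma)$ in which the Laurent polynomial $u$ is divisible by $c^\Gamma$ and has only monomials of degree at most $d$. This space is finite dimensional. Write $\cP^d_{\le j}=\bigoplus_{i\le j}\cP_i^d$.

\begin{lemma}\label{lem:closed}
The operators $Y_z$, $A_a$ and $R_a$ map $\cP_j^d$ into $\cP_{j-1}^d$, $\cP_{j+1}^d$ and $\cP_{j-1}^{d+1}$, respectively. The operators $D$ and $Z[w^{\pm1}]$ map it into $\cP_j^{d+1}$.
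\end{lemma}

\begin{proof}
Consider $\Sym(u1_\Gamma)$. The operator $Y_z$ sums over the vertices without incoming edges, deletes that vertex and sets its variable equal to $z$. The operator $A_a$ adds an isolated vertex with the factor $q_a$. The operator $Z[h]$ multiplies $u$ by $\sum_ih(z_i)$.

For $R_a$, sort the terms by the ordered pair of vertices $(i,i')$ in the doubled positions. They vanish if $(i',i)\in\Gamma$. Otherwise their sum is obtained by identifying $i$ with $i'$, discarding the loop and repeated edges, and multiplying by $p_a(z_i)$. Divisibility is preserved and the degree grows by at most one. For $D$, make the same identification and add a vertex $i_0$ with the edge $(i_0,i)$. The factor is now $c(z_{i_0},z_i)=q_a(z_{i_0})p_a(z_i)$. \qed
\end{proof}

The next lemma, proved in Appendix A, says that these spaces can be generated without $R_a$, and with only a bounded excess of factors.

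\begin{lemma}\label{lem:gen}
For each $j$ there is an integer $K=K(j)\ge1$ with the following property. For every $d$, each vector in $\cP_j^d$ is a linear combination of products applied to $\mathbf 1$, where each product consists of $j$ factors from $\{A_1,A_2\}$ and at most $d+K$ factors from $\{D,Z[w],Z[w^{-1}]\}$.
\end{lemma}

For $f=\sum_kf_kw^k$, put $|f|^2=\sum_k|f_k|^2\prod_i(1+k_i^2)$, and take different levels to be orthogonal. All the operators above are bounded on each level in this norm. For the doubling of a variable, this follows from the Cauchy--Schwarz inequality and
\[
\sup_n\sum_{k+l=n}\frac{1+n^2}{(1+k^2)(1+l^2)}<\infty.
\]
For $0<\lambda\le1/2$, define on level $j$
\[
\|f\|_\lambda^2=\min\Big\{\sum_{d\ge0}\lambda^{-2d-j}|f^{(d)}|^2:\ f=\sum_{d\ge0}f^{(d)},\ f^{(d)}\in\cP_j^d\Big\},
\]
where the sums may be infinite and converge in $|\cdot|$. This is a quotient of a Hilbert norm, and the minimizing decomposition is linear in $f$. Let $\cP_{\le j}(\lambda)$ be the resulting Hilbert space of levels at most $j$. The norm is nonincreasing in $\lambda$. By Lemma \ref{lem:closed}, on any fixed range of levels,
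\begin{equation}\label{bounds}
\|Y_z\|\le C,\qquad\|A_a\|,\|R_a\|\le C\lambda^{-1/2},\qquad\|Q\|,\|Z[w^{\pm1}]\|\le C\lambda^{-1}.
\end{equation}

\subsection{Correction of a $\pi$ pulse by the ancilla}\label{sec:pulse}

On an interval $J$ of length $\epsilon^2$, let $W$ displace channel 1 by the constant amplitude $\pi/(2\sqrt{\kappa_1}\epsilon^2)$. The pulse $W|0\rangle$ has mean photon number $\pi^2/(4\kappa_1\epsilon^2)$. After rescaling $J$ to $[0,1]$, the evolution $\tilde U_z=W^\ast U_zW$ solves
\[
d\tilde U_z=\Big\{\tfrac\pi2(\sigma_--\sigma_+)dt+\epsilon\big(p_a\sigma_-dB_a^\ast-q_a\sigma_+dB_a\big)-\tfrac{\epsilon^2}2\sigma_+\sigma_-dt\Big\}\tilde U_z.
\]

\begin{lemma}\label{lem:pulse}
Fix $r\ge1$. There are $d$ and a polynomial $\epsilon\mapsto\Psi\in\cF_{[0,1]}\otimes\cP^d_{\le r}$, with at most $r$ photons and with level-zero part $|0\rangle\otimes\mathbf 1$, such that
\begin{equation}\label{resid}
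(\tilde U_z^{gg}+\tilde U_z^{ge}Y_z)\Psi=O(\epsilon^{r+1}).
\end{equation}
\end{lemma}

\begin{proof}
The Dyson series of $\tilde U_w$ in $\epsilon$ converges on vectors with finitely many photons, uniformly for $|w|=1$. Each coefficient is a normally ordered polynomial in $q_a(w)b_a(t)$ and $p_a(w)b_a^\ast(t)$, with bounded kernels independent of $w$. At $\epsilon=0$ we have $\tilde U^{gg}=0$ and $\tilde U^{ge}=1$. Hence
\[
X(w)=(\tilde U_w^{ge})^{-1}\tilde U_w^{gg}
\]
is a formal series without constant term. Since $c(w,w)=1$, its coefficients are polynomials of the same kind.

Let $\Psi^\infty$ have level-$j$ part $(-1)^jX(w_1)\cdots X(w_j)|0\rangle$. Then $Y_z\Psi^\infty=-X(z)\Psi^\infty$, so the left side of (\ref{resid}) vanishes formally for $\Psi^\infty$. Its truncation $\Psi$ after order $\epsilon^r$ satisfies (\ref{resid}), and has level and photon number at most $r$.

It remains to check that $\Psi$ lies in the stated subspace. Apply Wick's theorem to a product of $X(z_1),\dots,X(z_j)$. Draw the edge $(i,l)$ if an annihilator of $X(z_i)$ is contracted with a creator of $X(z_l)$. Such a contraction carries the factor $c(z_i,z_l)$, and it can occur exactly when $X(z_i)$ stands to the left of $X(z_l)$. The sum $u_\Gamma$ of the terms with graph $\Gamma$ is thus divisible by $c^\Gamma$, and is the same for all orders compatible with $\Gamma$. Averaging over the labellings of the factors gives
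\[
X(w_1)\cdots X(w_j)|0\rangle=\frac1{j!}\sum_\Gamma\Sym(u_\Gamma1_\Gamma).
\]
Up to order $\epsilon^r$, the degrees are bounded by some $d$. \qed
\end{proof}

\subsection{Transport of the ancilla through the field}\label{sec:transport}

Lemma \ref{lem:pulse} assumes that, for an ancilla vector $f$, the atom and ancilla enter the pulse in the state $|g\rangle f+|e\rangle Y_zf$. Let $\Theta$ be a linear map from the ancilla to the tensor product of $\cF_I$ and the ancilla. With $U_z$ the evolution over $I$, put
\[
x=(U_z^{gg}+U_z^{ge}Y_z)\Theta,\qquad y=(U_z^{eg}+U_z^{ee}Y_z)\Theta,\qquad\Delta(\Theta)=y-xY_z.
\]
We call $\Theta$ \emph{exact} if $\Delta(\Theta)=0$ for all $z$.

Let $\Theta_1$ and $\Theta_2$ belong to consecutive intervals, with $\Theta_1$ the earlier one. The entries of the later evolution $U_2$ commute with $x_1$. Substituting $y_1=x_1Y_z+\Delta(\Theta_1)$ gives
\begin{equation}\label{compose}
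\Delta(\Theta_1\Theta_2)=x_1\Delta(\Theta_2)+U_2^{ee}\Delta(\Theta_1)\Theta_2-U_2^{ge}\Delta(\Theta_1)\Theta_2Y_z.
\end{equation}
In particular, a product of exact maps is exact.

A \emph{precursor} is a map $\Phi$ with values in $\cF_I\otimes\mathbf 1\cong\cF_I$. For it, $\Delta(\Phi)=U_z^{eg}\Phi-U_z^{gg}\Phi Y_z$. If $J$ follows $I$, then $\psi=(W\otimes\Phi)\Psi$ is an ordinary input field. Its failure amplitude over $I\cup J$ is $W$ applied to
\begin{equation}\label{glue}
U_z^{gg}\Phi\,(\tilde U_z^{gg}+\tilde U_z^{ge}Y_z)\Psi+\tilde U_z^{ge}\Delta(\Phi)\Psi.
\end{equation}
We therefore need precursors with small $\Delta(\Phi)$ and controlled norm.

Exact maps come from the equation
\begin{equation}\label{flow}
dV=V\,(R_adB_a^\ast+A_adB_a+Q\,dt),
\end{equation}
with $V=1$ at the start of $I$. It conserves the sum of the photon number and the level. We use it only where this sum is bounded, so its coefficients are bounded operators. On consecutive intervals the solutions multiply, with the earlier one on the left.

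\begin{lemma}\label{lem:exact}
For any $\eta\in\cF_I$ with finitely many photons, the map $f\mapsto V(\eta\otimes f)$ is exact.
\end{lemma}

\begin{proof}
Form $x$, $y$ and $\Delta$ with $V$ in place of $\Theta$. The It\^o rule gives
\begin{align*}
dx&=x(R_adB_a^\ast+A_adB_a+Qdt)+p_ay\,dB_a^\ast,\\
dy&=y(R_adB_a^\ast+A_adB_a+Qdt)-q_ax\,dB_a-(\tfrac12y+q_axR_a)dt.
\end{align*}
By (\ref{comm}), $d\Delta=\Delta\{(R_a-p_aY_z)dB_a^\ast+A_adB_a+(Q-\frac12)dt\}$. The initial value is zero, so $\Delta=0$. \qed
\end{proof}

\subsection{The case of one photon in the second channel}\label{sec:one}

For $r=1$, Lemma \ref{lem:pulse} gives $\Psi=|0\rangle\otimes\mathbf 1+\epsilon|\xi,a\rangle\otimes p_a(w)$ with a fixed shape $\xi$. So $\Phi$ is needed only on $\mathbf 1$ and on the level-one vectors $w^0$ and $w^{-1}$.

\begin{theorem}\label{thm:one}
For all $n\ge1$, $\cE(n,1)\le Cn^{-2}$.
\end{theorem}

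\begin{proof}
Use three consecutive unit intervals. For a smooth $v$ compactly supported inside the middle one, write $v^\flat=v'+v/2$. Solving (\ref{qsde}) on that interval gives $U_z^{eg}|v^\flat,a\rangle=0$ and
\[
U_z^{gg}|v^\flat,a\rangle=|v^\flat,a\rangle-q_ap_{a'}|v,a'\rangle,\qquad
e^{1/2}U_z^{ee}|v^\flat,a\rangle=|v^\flat,a\rangle+q_ap_{a'}|v,a'\rangle.
\]
Let $\chi$ be a one-photon vector in channel 1 on a unit interval, scaled so that $U_z^{eg}\chi=|0\rangle$. Fix $v$ with $\|v^\flat\|=1$, and define $v_\pm$ by
\[
v_++v_-=-\sqrt{\kappa_1/\kappa_2}\,v,\qquad v_+-v_-=(v^\flat-\kappa_2v)/\sqrt{\kappa_1\kappa_2}.
\]
Listing the intervals in time order, put
\begin{gather*}
\Phi\mathbf 1=|0\rangle\otimes|v^\flat,2\rangle\otimes|0\rangle,\qquad
\Phi w^0=|0\rangle\otimes|v^\flat,2\rangle\otimes\chi,\\
\Phi w^{-1}=e\,\chi\otimes|v_+^\flat,1\rangle\otimes|0\rangle+|0\rangle\otimes|v_-^\flat,1\rangle\otimes\chi.
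\end{gather*}
Over the three intervals, $U_z^{eg}\Phi\mathbf 1=0$ and $U_z^{eg}\Phi w^0=U_z^{gg}\Phi\mathbf 1$. Moreover,
\[
U_z^{eg}\Phi w^{-1}=z^{-1}|v^\flat-\kappa_2v,2\rangle-\sqrt{\kappa_1\kappa_2}\,|v,1\rangle=z^{-1}U_z^{gg}\Phi\mathbf 1.
\]
Thus $\Phi$ is exact, and (\ref{glue}) is $O(\epsilon^2)$. The input $\psi$ has norm $1+O(\epsilon)$, mean photon number $O(\epsilon^{-2})$, and exactly one photon in channel 2. Apply Lemma \ref{lem:avg} with $\epsilon^2$ a large constant multiple of $1/n$. \qed
\end{proof}

\subsection{The case of many photons in both channels}\label{sec:many}

For higher orders we use trains of nonoverlapping photons. A train leaves a ground-state atom in its ground state, and acts on the ancilla like a position-dependent Stark shift.

\begin{lemma}\label{lem:train}
Fix $j$. There is $\gamma\ne0$ with the following property. For $\omega\in\{\pm1,\pm i\}$, put
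\[
G_\omega=Q+\gamma Z\big[1+\sqrt{\kappa_1\kappa_2}\,(\omega w+\bar\omega w^{-1})\big].
\]
For all $\lambda\le1/2$ and large $M$, there is an $M$-photon unit vector $\eta_\omega$ on an interval of length $\lambda$ such that, on $\cP_{\le j}(\lambda)$, the map $f\mapsto V(\eta_\omega\otimes f)$ has norm at most $C$ and never raises the level. Its level-preserving part is $\eta_\omega\otimes e^{\lambda G_\omega}+O(M^{-1/2})$, uniformly in $\lambda$.
\end{lemma}

\begin{proof}
We first show that $D$ satisfies a polynomial equation on each level $k$. Fix $w=(w_1,\dots,w_k)$ and consider the values $f(w\circ\mu)$, where $\mu$ runs over the nondecreasing self-maps of $\{1,\dots,k\}$. The term $i<l$ of $(Df)(w\circ\mu)$ involves another such map, whose values have a sum larger by $\mu(l)-\mu(i)$. If this difference is zero, the map is $\mu$ itself and the coefficient is $1$. So $D$ acts on these values by a triangular matrix whose diagonal does not depend on $w$. The characteristic polynomial of this matrix annihilates $D$.

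Hence there is a monic polynomial $P$, of degree $\nu\ge1$, such that $P(d/dt)$ annihilates $e^{tQ}A_ae^{-tQ}$ on the levels at most $j$, for $a=1,2$. Let $u$ be smooth and compactly supported in $(0,1)$. Put $\tau=\lambda/M$, and let $h$ be the $L^2$ normalization of $P(-d/dt)[u(t/\tau)]$. Integration by parts gives
\begin{equation}\label{dormant}
\int_0^\tau h(t)\,e^{tQ}A_ae^{(\tau-t)Q}dt=0.
\end{equation}
Also $\sqrt\tau\,h(\tau s)=h_0(s)+O(\tau)$, where $h_0=\pm u^{(\nu)}/\|u^{(\nu)}\|$ has mean zero. Set
\[
\gamma=\iint_{s<s'}\overline{h_0(s)}h_0(s')\,ds\,ds'=-\iint_{s>s'}\overline{h_0(s)}h_0(s')\,ds\,ds'.
\]
By Parseval's identity, $\gamma$ is a nonzero multiple of $\int k^{2\nu-1}|\hat u(k)|^2dk$. We make it nonzero by taking for $u$ a bump function times a rapid complex oscillation.

Place one photon of shape $h$ and channel amplitudes $(1,\omega)/\sqrt2$ in a slot of length $\tau$. In the Dyson series of (\ref{flow}), the bounds (\ref{bounds}) show that each factor $A_a$ or $R_a$ contributes $O(M^{-1/2})$, while $e^{tQ}=1+O(M^{-1})$. The output with no photon vanishes by (\ref{dormant}), so the level is not raised. The outputs with two or more photons lower the level and have norm $O(M^{-1/2})$. The one-photon output preserves the level. Its part orthogonal to the input photon is $O(M^{-1})$, and its coefficient along that photon is
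\[
1+\tau Q+\tfrac{\tau\gamma}2[R_1+\bar\omega R_2,A_1+\omega A_2]+O(M^{-2})=1+\tau G_\omega+O(M^{-2}).
\]
By orthogonality, the squared norm of the slot map is at most $1+C/M$.

Let $\eta_\omega$ consist of $M$ such slots. The product of the slot maps is bounded. In its level-preserving part, the coefficient of $\eta_\omega$ is $e^{\lambda G_\omega}+O(M^{-1})$. Sort the other terms of that part by the last slot whose photon is orthogonal to its input. This gives $M$ mutually orthogonal terms of norm $O(M^{-1})$, whose sum is $O(M^{-1/2})$. \qed
\end{proof}

Additional photons placed between the trains can now cancel most of the top level.

\begin{lemma}\label{lem:stage}
Fix $j\ge1$ and $0<\theta\le1/(4K(j))$, and put $\lambda=M^{-\theta}$. For large $M$ there is an exact map
\[
\Theta:\cP_{\le j}(\lambda)\to\cF_I\otimes\cP_{\le j}(\sqrt\lambda)
\]
with the following properties.
\begin{description}
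\item[(i)] It increases the sum of photon number and level by a fixed integer, which is at most $CM$. Also $\Theta\mathbf 1=\eta\otimes\mathbf 1$ with $\|\eta\|=1$.
\item[(ii)] It maps the levels below $j$ into the levels below $j$, with norm at most $C$.
\item[(iii)] Its norm is at most $CM^j$, and its block from level $j$ to level $j$ has norm at most $CM^{-1/4}$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Choice of the trains.} Fix an integer $\ell\ge\max(K,1/\theta)$. Regard $A_a$ and $G_\omega$ as free letters. Let $\mathcal T$ be the span of the words which contain exactly $j$ letters $A$ and end in one of them, with the words containing more than $\ell$ letters $G$ set to zero. This space is finite dimensional.

A \emph{design} is a formal product $\mathsf d=e^{G_{\omega_1}}\cdots e^{G_{\omega_k}}$. A \emph{signal} of $\mathsf d$ is obtained by inserting $j$ letters $A$ between or around its factors and deleting everything after the last $A$. Let $\mathcal S(\mathsf d)\subset\mathcal T$ be the span of the signals. The spaces $\mathcal S(\mathsf d)$ together span $\mathcal T$, because after truncation $G_\omega=\log e^{G_\omega}$ is a polynomial in $e^{G_\omega}$. Furthermore,
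\[
\mathcal S(\mathsf d\mathsf d')\supset\mathcal S(\mathsf d)+\mathsf d\,\mathcal S(\mathsf d').
\]
Choose $\mathsf d$ so that $\mathcal S(\mathsf d)$ has maximal dimension. Then $\mathcal S(\mathsf d)\supset\mathsf d\,\mathcal S(\mathsf d')$ for every $\mathsf d'$. Multiplication by $\mathsf d$ is invertible on $\mathcal T$, so $\mathcal S(\mathsf d)=\mathcal T$. This design does not depend on $M$.

\emph{Definition of $\Theta$.} Arrange the trains $\eta_{\omega_1},\dots,\eta_{\omega_k}$ in time order. Put $j$ empty slots of length $\tau=\lambda/M$ in each gap and at both ends, and call the resulting vector $\eta$. For a signal $\mu$, obtain $\eta_\mu$ from $\eta$ as follows: for each inserted letter $A_a$, put a photon of constant shape in channel $a$ into a corresponding empty slot, keeping the order of the letters.

Let a tilde on a formal product denote the substitution $A_a\to\lambda^{1/2}A_a$, $G_\omega\to\lambda G_\omega$, without truncation. The substituted operators are bounded uniformly in $\lambda$, by (\ref{bounds}). The map of an empty slot is bounded, does not raise the level, and has level-preserving part $|0\rangle\otimes(1+O(M^{-1}))$. The map of a filled slot is bounded and raises the level by at most one. Its raising part is $M^{-1/2}|0\rangle\otimes(\lambda^{1/2}A_a+O(M^{-1}))$.

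Let a subscript $j$ denote the level-$j$ part. Together with Lemma \ref{lem:train}, these facts give
\begin{equation}\label{top}
\begin{split}
V(\eta\otimes f)_j&=\eta\otimes\tilde{\mathsf d}f_j+O(M^{-1/2})\|f\|_\lambda,\\
M^{j/2}V(\eta_\mu\otimes\mathbf 1)_j&=\eta\otimes\tilde\mu\mathbf 1+O(M^{-1/2}).
\end{split}
\end{equation}
For linear functionals $\varphi_\mu$ on level $j$, define
\[
\Theta f=V(\eta\otimes f)-M^{j/2}\sum_\mu\varphi_\mu(f_j)\,V(\eta_\mu\otimes\mathbf 1).
\]
This map is exact by Lemma \ref{lem:exact}, since $Y_z\mathbf 1=0$ and $(Y_zf)_j=0$. It satisfies (i) and (ii).

\emph{Choice of the functionals.} Write $\tilde{\mathsf d}f_j=\sum_dg^{(d)}$, linearly in $f_j$, with $g^{(d)}\in\cP_j^d$ and $|g^{(d)}|\le C\lambda^{d+j/2}\|f\|_\lambda$. On each level, $D$ and $Z[w^{\pm1}]$ are linear combinations of the $G_\omega$ and the identity. So for $d\le\ell-K$, Lemma \ref{lem:gen} expresses $g^{(d)}$ linearly through substituted words with at most $d+K$ letters $G$, applied to $\mathbf 1$. The coefficients are at most $C\lambda^{-K}\|f\|_\lambda$. In $\mathcal T$, each of these words is a fixed combination of signals. This defines $\varphi_\mu$, with
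\[
|\varphi_\mu(f_j)|\le C\lambda^{-K}\|f\|_\lambda\le CM^{1/4}\|f\|_\lambda.
\]

We measure the two truncation errors in $\|\cdot\|_{\sqrt\lambda}$. The terms $g^{(d)}$ with $d>\ell-K$ contribute at most $C\lambda^{(\ell-K)/2}\|f\|_\lambda$. The part of $\tilde\mu\mathbf 1$ with $d>\ell$ letters $G$ lies in $\cP_j^d$ and has $|\cdot|$-norm at most $C^d\lambda^{d+j/2}$, so these parts sum to $O(\lambda^{\ell/2})$. By (\ref{top}),
\[
\|(\Theta f)_j\|_{\sqrt\lambda}\le C\lambda^{-K}(\lambda^{\ell/2}+M^{-1/2})\|f\|_\lambda\le CM^{-1/4}\|f\|_\lambda.
\]
Finally, $\|\Theta\|\le CM^{j/2+1/4}\le CM^j$. \qed
\end{proof}

Repeating this step increases the accuracy without increasing the power of $M$ in the norm.

\begin{lemma}\label{lem:pre}
Fix integers $j\ge0$ and $s\ge1$, and a sufficiently small $\theta>0$. For large $M$ there is a precursor $\Phi:\cP_{\le j}(M^{-\theta})\to\cF_I$ with
\[
\|\Phi\mathbf 1\|=1,\qquad\|\Phi\|\le CM^{j^2},\qquad\|\Delta(\Phi)\|\le CM^{j^2-s}.
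\]
It maps level $i$ to vectors with $n_0+i$ photons, where $n_0\le CM$.
\end{lemma}

\begin{proof}
For $j=0$, take $\Phi\mathbf 1=|0\rangle$. For $j\ge1$, apply $4s$ maps from Lemma \ref{lem:stage} in succession, with exponents $\theta,\theta/2,\theta/4,\dots$. Each is placed immediately before the previous one in time. Their product $\Xi$ is exact. By the triangular form in (ii) and (iii), $\|\Xi\|\le CM^j$, and the level-$j$ part of $\Xi$ has norm at most $CM^{-s}$.

Let $\Phi'$ be the precursor for $j-1$ and exponent $2^{-4s}\theta$, placed earlier still. Extend it by zero on level $j$. On that level, $\Delta(\Phi')=-U_z^{gg}\Phi'Y_z$ has norm at most $CM^{(j-1)^2}$. Hence
\[
\|\Delta(\Phi')\Xi\|\le CM^{(j-1)^2-s}M^j+CM^{(j-1)^2}M^{-s}\le CM^{j^2-s}.
\]
By (\ref{compose}) and property (i), $\Phi=\Phi'\Xi$ has the required properties. \qed
\end{proof}

\begin{theorem}\label{thm:main}
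Let $\kappa_1,\kappa_2>0$. For every integer $r\ge1$ there is $C_r$ such that
\[
\cE(n,m)\le C_r\min(n,m)^{-r}\qquad\text{for all }n,m\ge1.
\]
\end{theorem}

\begin{proof}
Take $\Psi$ and $d$ from Lemma \ref{lem:pulse}. Take $\Phi$ from Lemma \ref{lem:pre} with
\[
j=r,\qquad s=(r+1)(r^2+1),\qquad M=\lceil\epsilon^{-1/(r^2+1)}\rceil,
\]
and with $\theta$ so small that $\theta(d+r/2)\le1$. On $\cP^d_{\le r}$ we then have $\|f\|_{M^{-\theta}}\le M|f|$. By (\ref{resid}) and (\ref{glue}), the input $\psi=(W\otimes\Phi)\Psi$ has failure amplitude of norm at most
\[
CM^{r^2+1}(\epsilon^{r+1}+M^{-s})\le C\epsilon^r.
\]
Different levels give different photon numbers in the precursor. The level-zero term is therefore orthogonal to the others, and $\|\psi\|\ge1$. After normalization, the mean photon number is at most $C(\epsilon^{-2}+M)\le C\epsilon^{-2}$.

Apply Lemma \ref{lem:avg} with $\epsilon^2$ a large constant multiple of $1/n$. This gives $\cE(n,n)\le C_rn^{-r}$ for large $n$, and hence for all $n$ after enlarging $C_r$. Monotonicity completes the proof. \qed
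\end{proof}

\begin{remark}
The second channel can be much weaker than the first. For any fixed $\delta>0$, the theorem shows that $\cE(n,\lceil n^\delta\rceil)$ decays faster than every power of $n$. Moreover, a single input achieves the bound for all $z$, so the phase set by the position of the atom need not be known.
\end{remark}

\section{Limits of Atomic Excitation}\label{limits}

An initial interval of vacuum does not change the failure probability. In the lower bounds below we may therefore assume $T\ge1$.

\subsection{Coherent or vacuum input in one channel}

\begin{theorem}\label{thm:coh}
Let the input be the product of a coherent state in one channel and an arbitrary state in the other, or a mixture of such products. If its mean photon number is $\nu$, its failure probability is at least $C^{-1}/(\nu+1)$. In particular, $\cE(n,0)\ge C^{-1}/(n+1)$.
\end{theorem}

\begin{proof}
By symmetry and the convexity of $1/(\nu+1)$, it suffices to treat a pure input with channel 2 coherent, of amplitude $\alpha$. Displace that channel to the vacuum. This adds the term $\sqrt{\kappa_2}(\bar\alpha\sigma_--\alpha\sigma_+)dt$ to (\ref{qsde}).

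Let $\phi$ be the joint state at time $T-\tau$, where $\tau\le1$. Let $U^0(t,s)$ be the vacuum expectation, in channel 2, of the evolution over $[s,t]\subset[T-\tau,T]$. It is a contraction. For $\phi'=\phi$ or $\phi'=\sigma_-\phi$, the argument for (\ref{speed}) and the bound $\int_s^t|\alpha|\le\sqrt{\tau\nu}$ give
\[
\|(U^0-1)\phi'\|^2\le2|\langle\phi',(U^0-1)\phi'\rangle|\le9\sqrt{\tau(\nu+1)}.
\]
Choose $\tau$ so that the right side is $10^{-2}$.

The final component with no channel-2 photon in $[T-\tau,T]$ is within $0.1$ of $\phi$. The component with exactly one, at time $t$, is $\sqrt{\kappa_2}\,U^0(T,t)\sigma_-U^0(t,T-\tau)\phi$. It is within $0.2\sqrt{\kappa_2}$ of $\sqrt{\kappa_2}\,\sigma_-\phi$. Either $\sigma_-\phi$ or the ground component of $\phi$ has norm at least $1/\sqrt2$. In both cases the failure probability is at least $\kappa_2\tau/4$. \qed
\end{proof}

\subsection{Two counter-propagating photons}

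\begin{theorem}\label{thm:two}
$\cE(1,1)=\min(\kappa_1,\kappa_2)$.
\end{theorem}

\begin{proof}
The atom couples only to the bright channel $\sqrt{\kappa_1}b_1+\sqrt{\kappa_2}b_2$, and not to the dark channel $\sqrt{\kappa_2}b_1-\sqrt{\kappa_1}b_2$. One bright photon of shape $h$ excites it with probability $(1-e^{-T})|\langle\phi,h\rangle|^2$, where $\phi$ is the normalization of $e^{t/2}$ on $[0,T]$.

Let $\xi(s,t)$ be the joint pulse shape and $\xi^\top(s,t)=\xi(t,s)$. Both photons are bright with probability $\frac12\kappa_1\kappa_2\|\xi+\xi^\top\|^2$. The component with one bright photon has amplitude $\kappa_2\xi^\top-\kappa_1\xi$, with the bright variable first. Write
\[
\xi=\alpha\,\phi\otimes\phi+\phi\otimes u+v\otimes\phi+\xi_0,
\]
where $u,v\perp\phi$ and $\xi_0\in\phi^\perp\otimes\phi^\perp$. Components with different dark photon numbers do not interfere. The excitation probability is thus at most
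\begin{align*}
&\kappa_1\kappa_2\big(2|\alpha|^2+\|u+v\|^2+2\|\xi_0\|^2\big)+(\kappa_1-\kappa_2)^2|\alpha|^2+\|\kappa_2v-\kappa_1u\|^2\\
&\qquad=(\kappa_1^2+\kappa_2^2)|\alpha|^2+\kappa_1\|u\|^2+\kappa_2\|v\|^2+2\kappa_1\kappa_2\|\xi_0\|^2\le\max(\kappa_1,\kappa_2).
\end{align*}
To approach equality, send $\phi$ through the more strongly coupled channel, send the other photon after $T$, and let $T\to\infty$. \qed
\end{proof}

\begin{remark}
For equal couplings, the peak value $0.5$ found in \cite{DZA19} with rising exponential pulses is therefore optimal among all joint pulse shapes. The master-equation value $0.71$ reported there for simultaneous Gaussian pulses cannot be attained with equal couplings.
\end{remark}

\subsection{Arbitrary photon numbers}

\begin{theorem}\label{thm:pos}
If $N=n+m\ge1$, then $\cE(n,m)\ge\exp(-CN^2\log(N+1))$.
\end{theorem}

\begin{proof}
Let $\psi$ be a unit vector with photon numbers $(n,m)$. The number $\rho_0=\|U_z^{gg}(T)\psi\|$ does not depend on $z$. For $\tau\le1$ and $|w|=1$, put
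\[
\beta(w)=\frac1\tau\int_{T-\tau}^T\big(\sqrt{\kappa_2}\,b_1(t)-\sqrt{\kappa_1}\,w\,b_2(t)\big)dt,\qquad\psi_k(w)=\frac{\beta(w)^k\psi}{k!}.
\]
Then $\psi_k$ is a polynomial of degree at most $k$. Let $\mu_k=\max_w\|\psi_k(w)\|$ and $\mu=\max_k\mu_k$. We have $\mu_0=1$ and $\mu_{N+1}=0$.

Put $s(w)=\sqrt{\kappa_1\kappa_2}(1-w/z)$, so that $|s(w)|\le1$. The input-output relation $[b_a(t),U_z(T)]=p_a(z)U_z(T,t)\sigma_-U_z(t)$ gives
\[
\frac{\beta(w)^k}{k!}U_z(T)=\sum_{i=0}^ks(w)^i\,U^{(i)}\frac{\beta(w)^{k-i}}{(k-i)!}.
\]
Here $U^{(i)}$ is $\tau^{-i}$ times the integral, over $i$ ordered times in $[T-\tau,T]$, of the evolution with $\sigma_-$ inserted at those times.

On states with at most $N$ excitations, (\ref{speed}) shows that the evolution over any subinterval of $[T-\tau,T]$ is within $\delta=3\sqrt{\tau N}$ of the identity. So $\|U^{(1)}-\sigma_-U_z(T)\|\le2\delta$. Since $\sigma_-^2=0$, we also have $\|U^{(i)}\|\le\delta/i!$ for $i\ge2$. Taking ground-state matrix elements, with $\psi_{-1}=0$, we obtain for all $k\ge0$
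\begin{equation}\label{rec}
\|U_z^{gg}\psi_k(w)+s(w)U_z^{eg}\psi_{k-1}(w)\|\le\rho:=3\delta\mu+(N/\tau)^{N/2}\rho_0.
\end{equation}

At $w=z$, this gives $\|U_z^{gg}\psi_k(z)\|\le\rho$. With $k+1$ in place of $k$, it bounds the polynomial $s(w)U_z^{eg}\psi_k(w)$ by $\mu_{k+1}+\rho$ on the circle. Bernstein's inequality for the derivative at $w=z$ then gives
\[
\sqrt{\kappa_1\kappa_2}\,\|U_z^{eg}\psi_k(z)\|\le(k+1)(\mu_{k+1}+\rho).
\]
By unitarity, and since $z$ is arbitrary, $\mu_k\le\Lambda\max(\mu_{k+1},\rho)$ for $k\le N$, where $\Lambda=3(N+1)/\sqrt{\kappa_1\kappa_2}$. Hence $\mu\le\Lambda^{N+1}\rho$. Choose $\tau$ so that $\delta=1/(6\Lambda^{N+1})$. Then
\[
1\le\mu\le2\Lambda^{N+1}\big(18N\Lambda^{N+1}\big)^N\rho_0,
\]
which proves the theorem. \qed
\end{proof}

\section{Conclusion}\label{conclusion}

In a lossless Markovian waveguide, counter-propagating photons of definite number cannot excite a two-level atom with certainty. Suitable joint states nevertheless make the failure probability smaller than any power of the photon number. The inverse law that holds for one-sided and coherent light is therefore not a fundamental limit, even without a phase reference between the two directions.

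Our constants $C_r$ are not explicit, and we have not considered how to prepare the inputs. The absence of loss is essential, since the proof of Theorem \ref{thm:coh} applies to any additional vacuum channel. The exact decay of $\cE(n,n)$ between the bounds of Theorems \ref{thm:main} and \ref{thm:pos} remains open, as does the best exponent for fixed $m\ge1$.

\bigskip
\noindent\textbf{Appendix A.} This appendix proves Lemma \ref{lem:gen}.

Let $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_j^{\pm1}]$. We use $\mathcal R$-valued functions of a permutation $\pi$, and extend $\Sym$ to them linearly. Put
\[
c_{il}=c(z_i,z_l),\qquad x_{il}=c_{il}1_{\{\pi(i)<\pi(l)\}},\qquad x^\Gamma=c^\Gamma1_\Gamma,
\]
and let $\mathcal K$ be the $\mathcal R$-span of the $x^\Gamma$. It has rank $j!$, because the directed paths through all vertices give nonzero multiples of the point masses.

By a \emph{forest} we mean a graph without directed cycles in which every vertex has at most one outgoing edge. For a permutation $\sigma$ and weights $y_{il}$, define
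\begin{equation}\label{gens}
g_\sigma=\prod_i\Big(1+\sum_{l:\,\sigma(l)>\sigma(i)}y_{il}x_{il}\Big)=\sum_{F\text{ forest}}1_F(\sigma)\,y^Fx^F,
\end{equation}
where $y^F=\prod_{(i,l)\in F}y_{il}$. Call the weights \emph{admissible} if $y_{il}=y(z_i,z_l)$ for a single polynomial $y$.

We claim that the $g_\sigma$ with admissible weights generate $\mathcal K$. It suffices to check this after localizing at each maximal ideal of $\mathcal R$. So fix $\zeta\in(\mathbb C\setminus\{0\})^j$. In Steps 1 and 2, the coefficients are rational functions regular at $\zeta$.

\medskip
\noindent\emph{Step 1. The localized module has a basis $\{x^F:F\in\mathcal B\}$ consisting of $j!$ forests.}

Suppose first that $\kappa_1\ne\kappa_2$. If $c_{il}(\zeta)=0$, then $|\zeta_i/\zeta_l|=\kappa_1/\kappa_2\ne1$. Numbering the vertices by increasing or decreasing $|\zeta_i|$, we can arrange that $c_{il}(\zeta)\ne0$ for $i<l$. Let $\mathcal B$ consist of the $j!$ forests whose edges $(i,l)$ all have $i<l$.

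Given the relative order of the vertices $i+1,\dots,j$, the constant function and the indicators $1_{\{\pi(i)<\pi(l)\}}$, $l>i$, span all functions of the position of $i$ among them. By induction, the $1_F$ with $F\in\mathcal B$ span all functions of $\pi$. The $c^F$ are units, so we have a basis.

Suppose now that $\kappa_1=\kappa_2$. Then
\[
c_{il}=\frac{z_i+z_l}{2z_l},\qquad x_{li}=\frac{z_l}{z_i}(c_{il}-x_{il}),\qquad x_{il}x_{li}=0.
\]
Up to units and terms with fewer edges, we may therefore reverse edges freely and work with undirected simple graphs. Call an edge $\{i,l\}$ \emph{null} if $\zeta_i+\zeta_l=0$. Number the edges of the complete graph so that the null edges come last. A \emph{broken circuit} is a cycle with its first edge removed.

Suppose that $\Gamma$ contains a broken circuit $O\setminus e$. We may assume that $e$ is not null. Indeed, if it is, then all edges of $O$ are null. Two adjacent edges of $O\setminus e$ then form a broken triangle. Its missing edge joins equal coordinates of $\zeta$, so it is not null.

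Orient $O$ cyclically. Then $1_O=0$ and $\prod_{e'\in O}(1-1_{e'})=0$. Expanding the product and multiplying by $c^O$ gives
\[
\sum_{O'\subsetneq O}(-1)^{|O'|}c^{O\setminus O'}x^{O'}=0.
\]
If $e\in\Gamma$, then $x^\Gamma=0$ for this orientation. Otherwise, multiply the relation by $x^{\Gamma\setminus O}$ and divide by the unit $c_e$. This expresses $x^\Gamma$ through graphs with fewer edges and graphs in which one edge is replaced by the earlier edge $e$.

By induction on the number of edges, and then on the sum of their numbers, the graphs without broken circuits generate the localized module. They have no cycles, and we orient each of them as a forest. Whitney's theorem \cite{Wh32} states that the number of edge sets without broken circuits is the sum of the absolute values of the coefficients of the chromatic polynomial. For the complete graph this polynomial is $t(t-1)\cdots(t-j+1)$, so the number is $j!$. Since the rank is also $j!$, these generators form a basis.

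\medskip
\noindent\emph{Step 2. For suitable admissible weights, the $g_\sigma$ also form a basis.}

Let $\delta(y,z)$ be the determinant of the $g_\sigma$ in the basis of Step 1. It is a polynomial in the $y_{il}$, with coefficients regular at $\zeta$. The constant matrix $\mathsf J=(1_F(\pi))_{F\in\mathcal B,\pi}$ is invertible.

At a point $z$ near $\zeta$ where no $c_{il}$ vanishes, choose the numbers $y_{il}=|c_{il}|/c_{il}$. By (\ref{gens}),
\[
g_\sigma(\pi)=\sum_F|c^F|\,1_F(\sigma)1_F(\pi).
\]
This is a sum of positive semidefinite matrices. Keeping only the terms $F\in\mathcal B$ shows that its determinant is at least $(\det\mathsf J)^2\prod_{F\in\mathcal B}|c^F|$. Its determinant also equals $\delta(y,z)\det\mathsf J\prod_{F\in\mathcal B}c^F$. Hence $|\delta(y,z)|\ge|\det\mathsf J|$.

Let $z\to\zeta$ through such points, keeping $z_i=z_l$ whenever $\zeta_i=\zeta_l$. This is possible because $c(w,w)=1$. Along a subsequence, the weights converge to numbers $y^0_{il}$ with $\delta(y^0,\zeta)\ne0$. Each $y^0_{il}$ depends only on the pair $(\zeta_i,\zeta_l)$, so some polynomial $y$ satisfies $y(\zeta_i,\zeta_l)=y^0_{il}$. For these admissible weights the determinant is a unit at $\zeta$. This proves the claim.

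\medskip
\noindent\emph{Step 3. Counting the factors.}

For $f$ of level $i$, define
\[
E[h',h]f=\sum_{k<l}h'(w_k)c(w_k,w_l)h(w_l)f(w_1,\dots,\widehat{w_k},\dots,w_{i+1}).
\]
The definitions give
\begin{gather*}
[D,A[h]]=2E[1,h],\qquad[Z[u],A[h]]=A[uh],\\
[Z[u],E[h',h]]=E[uh',h].
\end{gather*}
For fixed $h$, both $A[w^k]$ and $E[w^k,h]$ are therefore combinations of products with one factor $A_a$ and at most $|k|+C$ factors from $\{D,Z[w^{\pm1}]\}$.

Under $\Sym$, the operator $A[h']$ adds a vertex $i$ with the factor $h'(z_i)$. The operator $E[h',h]$ adds it with the factor $h'(z_i)\sum_lh(z_l)x_{il}$, where $l$ runs over the vertices already present. Add the vertices in decreasing order of $\sigma$. For fixed admissible weights and any monomial $z^k$, this expresses $\Sym(z^kg_\sigma)$ through products as in the lemma, with at most $\deg z^k+C$ factors other than $A_a$.

By the claim, each of the finitely many $x^\Gamma$ is a fixed finite $\mathcal R$-combination of such $g_\sigma$. So the same count holds for $\Sym(z^kx^\Gamma)$, with $C$ depending only on $j$ and $\kappa_1$.

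Finally, let $u=c^\Gamma u'$ have degree at most $d$. The Newton polytope of $u$ contains the translate of that of $u'$ by an exponent of $c^\Gamma$. The degree is the restriction to integer points of the convex Lipschitz function $\sum_i\operatorname{dist}(k_i,[0,1])$. Hence $u'$ has degree at most $d+2j^2$. Since $\Sym(u1_\Gamma)=\Sym(u'x^\Gamma)$, the lemma follows. \qed

\end{document}
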